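# SMALL DENOMINATORS AND THE ALMOST SURE BEHAVIOR OF ONE-STEP AND TWO-STEP M-ESTIMATORS STARTED AT THE MEDIAN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boos and Serfling (1977) proved the law of the iterated logarithm (LIL) for M-estimators of location under little more than absolute continuity of the score $\psi$. For the one-step Newton version they needed further conditions on $\psi'$. We determine how far these can be relaxed when the starting value is the sample median, $\psi'$ is integrable, and the density satisfies a mild smoothness condition.

Asymptotic normality then always holds, but the one-step estimator can be almost surely unbounded. A moment of order $5/4$ for the negative part of $\psi'(X)$ suffices for strong consistency, and it is necessary when that part is governed by a regular one-sided singularity. If $\psi'(X)$ has some moment of order above 1, the iterated logarithm rate holds if and only if the negative part lies in $L^{3/2}(\log\log L)^{-1/4}$. Both statements are cases of one series test.

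A second Newton step can destroy both properties. For normal data and $\psi(x)=x(1-x^2)_+^{\alpha}$, $0<\alpha<1$, the LIL holds after one step exactly when $\alpha>1/3$, and after two steps exactly when $\alpha>(3-\sqrt5)/2$.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent observations on a distribution $F$, and let $\psi$ be a score function with derivative $g$. Suppose that the median of $F$ and the root of $E\psi(X-t)=0$ to be estimated both equal 0. Put

$$A_n(t)=\sum_{i=1}^n\psi(X_i-t),\qquad B_n(t)=\sum_{i=1}^n g(X_i-t).$$

Let $m_n=F_n^{-1}(\frac12)$ be the sample median, and abbreviate $A_n=A_n(m_n)$, $B_n=B_n(m_n)$. The first two Newton iterates for the equation $A_n(t)=0$ are

$$T_n=m_n+\frac{A_n}{B_n},\qquad T_n^{(2)}=T_n+\frac{A_n(T_n)}{B_n(T_n)}.\tag{1.1}$$

(A step with zero denominator is omitted.) With $a=Eg(X)$, $\sigma^2=E\psi^2(X)/a^2$ and $r_n=(2n^{-1}\log\log n)^{1/2}$, the LIL for $T_n$ is the statement

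$$\limsup_{n\to\infty}T_n/r_n=\sigma\quad\text{w.p.1}.\tag{1.2}$$

For the exact root, Boos and Serfling (1977, Theorem 4.5) obtain asymptotic normality and the LIL. Their main condition is continuity of translation in the variation norm, $\|\psi(\cdot-t)-\psi\|_V\to0$, which holds whenever $\psi$ is absolutely continuous and $g$ is integrable. For $T_n$, their Theorem 4.8 requires in addition that $g$ be uniformly continuous, or continuous with a variation bound. The purpose is to secure $B_n/n\to a$ w.p.1.

We study $T_n$ when this convergence is unavailable. One residual at which $\psi$ descends steeply can then cancel almost all of $B_n$. Whether such cancellations carry $T_n$ beyond a given rate $b_n$ is governed by the series

$$I(b)=\sum_n n^{1/4}\,b_n^{-1/2}\,P\{g(X)<-n\}.\tag{1.3}$$

Section 2 gives the standing assumptions (Condition S) and represents the residuals by a random walk. Section 3 shows that, for regular rates $b_n$, convergence of (1.3) yields $T_n=o(b_n)+O(r_n)$. Section 4 shows that divergence yields $\limsup T_n/b_n=\infty$, under either a shape condition on $g$ or a moment condition matched to $b_n$.

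Section 5 treats the standard normal $F$ and the scores $x(1-x^2)_+^\alpha$, $0<\alpha<1$. These lie between the skipped mean ($\alpha=0$) and the biweight ($\alpha=2$). The conclusions are as follows, the first row being due to Boos and Serfling.

| Estimator | Strong consistency | LIL |
|---|---|---|
| exact root | all $\alpha$ | all $\alpha$ |
| one step | iff $\alpha>1/5$ | iff $\alpha>1/3$ |
| two steps | fails for $\alpha\le(5-\sqrt{17})/4\approx.219$ | iff $\alpha>(3-\sqrt5)/2\approx.382$ |

Comparisons with earlier work conclude Section 5. Two questions are left open: whether the shape condition can be removed from the necessity of the $5/4$ moment, and whether $(5-\sqrt{17})/4$ is the exact consistency threshold for two steps.

## 2. Residuals from the running median

**2.0. Preliminary remarks.** Throughout, $c$ and $C$ are positive constants which may change from line to line, and $\asymp$ means equality up to such constants. The letter $N$ runs over large powers of 2. We write $g_\pm$ for the positive and negative parts of $g$.

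Put $D_n=\|F_n-F\|_\infty$. Then $D_n=O_p(n^{-1/2})$, and $D_n=O(r_n)$ w.p.1. For continuous $F$, Koksma's inequality (compare Lemma 3.1 of Boos and Serfling) states that

$$\Big|\int h\,d(F_n-F)\Big|\le\|h\|_V D_n.\tag{2.1}$$

We also use the following facts about independent variables $Y_1,\dots,Y_n$.

- *Bennett (1962).* If the $Y_i$ are centered, bounded by $M$, and have total variance at most $V$, then $P\{\sum Y_i\ge t\}\le(eV/(Mt))^{t/M}$.
- *Von Bahr and Esseen (1965).* If they are centered and $1\le p\le2$, then $E|\sum Y_i|^p\le2\sum E|Y_i|^p$.
- *Kolmogorov–Rogozin* (see Petrov (1995)). If each $Y_i$ gives mass at most $1-q$ to every closed interval of length $L$, then $\sum Y_i$ gives every such interval mass at most $C(nq)^{-1/2}$.
- *Chung (1951).* For i.i.d. sequences, $P\{\sup_{n\ge k}|\bar Y_n-EY_1|>\varepsilon\}\to0$ as $k\to\infty$, uniformly over any uniformly integrable family of laws.

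**2.1. Assumptions.**

CONDITION S. (i) The function $\psi$ is absolutely continuous, $g$ is a finite Borel version of $\psi'$, and $\int|g|\,dx<\infty$. Also $E\psi(X)=0$ and $a=Eg(X)>0$.

(ii) $F(0)=\frac12$, and $F$ has a bounded density $f$ with $f(0)>0$. For some $K,\delta>0$,

$$|f(x+y)-f(x)|\le K|y|f(x)\quad\text{whenever }|y|\le\delta\text{ and either }x=0\text{ or }g(x)\ne0.\ \square$$

For logistic, Laplace and Student distributions, (ii) holds with every $g$. For the normal distribution it holds with every compactly supported $g$.

Condition S is assumed from now on. It makes $\psi$ bounded. We decrease $\delta$ as needed; in particular $\delta\le1$, $K\delta\le\frac12$, and $\frac14\le F\le\frac34$ on $[-\delta,\delta]$. By Fubini's theorem,

$$E\psi(X-y)=-\int_0^yEg(X-t)\,dt=-ay+O(y^2).\tag{2.2}$$

DEFINITION. A positive sequence $b_n$ is *admissible* if, for large $n$, $b_n$ is nonincreasing, $\sqrt n\,b_n$ is nondecreasing, and $b_n\ge cr_n$. □

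**2.2. An alternating random walk.** For $|y|\le\delta$, let $Q_y$ govern independent variables $\xi_1=0,\xi_2,\xi_3,\dots$. For even $i$, $\xi_i$ has the law of $X-y$ given $X>y$. For odd $i\ge3$, it has the law of $X-y$ given $X<y$. Put $\tilde A_n=\sum_1^n\psi(\xi_i)$ and $\tilde B_n=\sum_1^ng(\xi_i)$.

LEMMA 2.1. *The following hold uniformly in $|y|\le\delta$.*

(i) *Given $m_n=y$, the residuals $X_i-m_n$, $i\le n$, are distributed as a uniformly random permutation of $\xi_1,\dots,\xi_n$. The density of $m_n$ at $y$ lies between $c\sqrt n\,e^{-Cny^2}$ and $C\sqrt n\,e^{-cny^2}$.*

(ii) *For $i\ge2$ and $\Gamma\subset\{g\ne0\}$, $Q_y\{\xi_i\in\Gamma\}\le CP\{X\in\Gamma\}$. Over $d$ consecutive indices, $\sum\psi(\xi_i)$ has mean $O(1+d|y|)$ and $\sum g(\xi_i)$ has mean $ad+O(1+d|y|)$. Also $\operatorname{Var}\psi(\xi_2)+\operatorname{Var}\psi(\xi_3)\ge c$.*

(iii) *Condition on $X_1,\dots,X_n$, one of which equals $y$. For $d\ge1$, the probability that $m_{n+d}=y$ is at most $Cd^{-1/2}$. If $m_n=y$ and $d\le y^{-2}$, it is at least $cd^{-1/2}$. Given also $m_n=m_{n+d}=y$, the $d$ new residuals are distributed as a random permutation of $\xi_{n+1},\dots,\xi_{n+d}$.*

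PROOF. An observation $y$ is the median at time $n$ exactly when $k_n=\lceil n/2\rceil-1$ observations lie below it. Since $k_n$ is the number of odd integers in $[3,n]$, the conditional laws in (i) and (iii) follow.

A binomial $(d,F(y))$ variable takes any one value with probability at most $Cd^{-1/2}$. It takes a given value within $\frac12$ of $d/2$ with probability

$$\asymp d^{-1/2}\{1-(2F(y)-1)^2\}^{d/2},$$

and $|2F(y)-1|\asymp|y|$. This proves (iii). It also gives the density bounds, because the density of $m_n$ is $nf(y)$ times such a probability with $d=n-1$.

The first two statements of (ii) follow from S(ii), (2.2) and $F(y)=\frac12+O(y)$. The sum of the two variances is continuous in $y$. If it vanished at $y=0$, then $\psi(X)$ would be a.s. constant on each half-line. Both constants would equal $\psi(0)$, since $\psi$ is continuous and $f>0$ near 0. But $g=0$ a.e. on any level set of $\psi$, so this would give $a=0$. □

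By (ii), the variables $g(\xi_i)$ are uniformly integrable over $i$ and $y$. Thus Chung's theorem applies separately to the even and the odd terms.

LEMMA 2.2. *For $|y|\le\delta$, $n\ge1$, and every interval $J$ of length $w\ge1$,*

$$\sum_{d\ge0}Q_y\{\tilde B_{n+d}-\tilde B_n\in J\}\le Cw.$$

PROOF. For small $\delta$, Chung's theorem gives a $d_0$, independent of $j$ and $y$, such that with probability at least $\frac12$ we have $\tilde B_{j+d}-\tilde B_j\ge ad/2$ for all $d\ge d_0$. Put $L=\lceil d_0+2w/a\rceil+1$. Given a visit to $J$ at time $j$, with probability at least $\frac12$ there is no visit from time $j+L$ onward. At most $L$ visits can have this property. Hence the expected number of visits is at most $2L$. □

**2.3. Asymptotic normality.** Put $L_n=A_n(0)/(an)$. With probability 1, both $m_n$ and $L_n$ are $O(D_n)$. As in Boos and Serfling, apply (2.1) to $\psi(\cdot-m_n)-\psi$, whose variation $\int|g(x-m_n)-g(x)|\,dx$ tends to 0. Together with (2.2), this gives

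$$\frac{A_n}{an}=L_n-m_n+o(D_n)\quad\text{w.p.1}.\tag{2.3}$$

Thus, whenever $B_n\ne0$,

$$T_n-L_n=\Big(\frac{an}{B_n}-1\Big)O(D_n)+o(D_n).\tag{2.4}$$

Lemma 2.1 and Chung's theorem show that $B_n/n\to a$ in probability. We therefore have

THEOREM 2.1. *Under Condition S, $\sqrt n\,T_n\to\mathcal N(0,\sigma^2)$ in distribution.*

## 3. Upper bounds for one step

**3.0. Preliminary remarks.** Summing probabilities over $n$ loses too much. Once $|B_n|\le w$, the median typically returns to the same observation about $\sqrt w$ times before the denominator recovers. The first lemma removes this multiplicity.

**3.1. Two lemmas.** Fix $N$ and a Borel set $\Gamma\subset\{g\ne0\}$ with $0\notin\Gamma$. Let $U_n(w,x)$ be the event that

$$|m_n|\le\delta,\qquad X_i-m_n\in\Gamma\text{ for some }i\le n,\qquad |B_n|\le w,\qquad |A_n|+N|m_n|\ge x\sqrt N.$$

LEMMA 3.1. *Let $x\ge0$, let $1\le w\le N$ or $w=\infty$, and put $v=\min(w,N)$. Then*

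$$P\{U_n(w,x)\text{ for some }n\in(N,2N]\}\le CN\sqrt v\,P\{X\in\Gamma\}(1+x)^{-2}.$$

PROOF. Call the probability on the left $P^*$. For a large constant $C_1$, put

$$\Sigma=\sum_{N<n\le3N}E\big[(1+\sqrt N|m_n|)\,;\,U_n(C_1w,x-C_1)\big].$$

We first bound $\Sigma$ from below. Let $\tau$ be the first $n\in(N,2N]$ at which $U_n(w,x)$ occurs. Put $y=m_\tau$, and let $1\le d\le\min(v,y^{-2})$. By Lemma 2.1(iii), $m_{\tau+d}=y$ with conditional probability at least $cd^{-1/2}$. Given this return,

$$E|B_{\tau+d}-B_\tau|\le Cv,\qquad E|A_{\tau+d}-A_\tau|\le C(\sqrt d+d|y|)\le C\sqrt N.$$

By Markov's inequality, $U_{\tau+d}(C_1w,x-C_1)$ then occurs with probability at least $\frac12$. Sum over $d$, and note that $(1+\sqrt N|y|)\min(\sqrt v,|y|^{-1})\ge\sqrt v$. This gives

$$\Sigma\ge c\sqrt v\,P^*.\tag{3.1}$$

For an upper bound, condition each term of $\Sigma$ on $m_n=y$. Lemma 2.1(i) gives

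$$\Sigma\le C\int_{-\delta}^{\delta}\sqrt N(1+\sqrt N|y|)e^{-cNy^2}E_{Q_y}\nu\;dy.$$

Here $\nu$ counts those $n\in(N,3N]$ for which some $\xi_i$ with $i\le n$ lies in $\Gamma$, $|\tilde B_n|\le C_1w$, and $|\tilde A_n|+N|y|\ge(x-C_1)\sqrt N$.

Applying Lemma 2.2 at the first such $n$, we get $E_{Q_y}\nu\le Cv\,Q_y\{\nu>0\}$. For $w=\infty$ this is trivial. Given any one $\xi_i$, the variable $\max_{n\le3N}|\tilde A_n|+N|y|$ has second moment at most $CN(1+Ny^2)$, by Doob's inequality and Lemma 2.1(ii). A union bound over $i$ therefore yields

$$Q_y\{\nu>0\}\le CN\,P\{X\in\Gamma\}(1+Ny^2)(1+x)^{-2}.$$

Hence $\Sigma\le CvNP\{X\in\Gamma\}(1+x)^{-2}$. Compare with (3.1). □

LEMMA 3.2. *Suppose that $Eg_-^p(X)<\infty$ for some $p\in(1,2]$, and let $\eta>0$. There is $\varepsilon>0$ such that w.p.1, for all large $N$ and all $n\in(N,2N]$,*

$$B_n<(a-\eta)n\quad\text{implies}\quad g(X_i-m_n)<-\varepsilon N\text{ for some }i\le n.$$

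*The corresponding statement holds for $g_+$ and the inequalities $B_n>(a+\eta)n$ and $g>\varepsilon N$.*

PROOF. Choose $L>0$ with $E\min(g(X),L)>a-\eta/4$. Put

$$Y_i=\min(g(\xi_i),L)\,1\{g(\xi_i)\ge-\varepsilon N\}.$$

For small $|y|$ and large $N$, we have $\sum_1^nEY_i\ge(a-\eta/2)n$, $|Y_i|\le\varepsilon N$, and $\sum_1^nEY_i^2\le CN^{3-p}$. If no $g(\xi_i)$ is below $-\varepsilon N$, then $\tilde B_n\ge\sum Y_i$.

By Bennett's inequality, the implication fails, given $m_n=y$, with probability at most $(C_\varepsilon N^{1-p})^{\eta/(4\varepsilon)}$. For small $\varepsilon$ this is $O(n^{-2})$. Since $m_n\to0$ w.p.1, the Borel–Cantelli lemma applies. The same argument with $-g$ in place of $g$ gives the other statement. □

**3.2. Rates of convergence and the LIL.** For admissible $b_n$, put $w_N=\sqrt N/b_N$. Then

$$w_N\le w_{2N}\le2w_N,\qquad c\sqrt N\le w_N=o(N).$$

By condensation, for each fixed $\varepsilon>0$,

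$$I(b)<\infty\iff\sum_NN\sqrt{w_N}\,P\{g(X)<-\varepsilon N\}<\infty.\tag{3.2}$$

THEOREM 3.1. *Assume Condition S. Let $b_n$ be admissible with $I(b)<\infty$. Then w.p.1, $B_n\ne0$ for all large $n$, and*

$$T_n=o(b_n)+O(r_n).$$

*In particular, $Eg_-^{5/4}(X)<\infty$ implies $T_n\to0$ w.p.1.*

PROOF. Fix $\varepsilon>0$ and take $\Gamma=\{g<-\varepsilon N\}$. Call $n\in(N,2N]$ *exceptional* if some residual $X_i-m_n$ lies in $\Gamma$. For $\theta>0$, apply Lemma 3.1 to the events

$$U_n(w_N,0),\qquad U_n(2^{j+1}w_N,\theta2^j)\quad(j\ge0,\ 2^{j+1}w_N\le N),\qquad U_n(\infty,\theta N/w_N).$$

The resulting bounds add up to at most $C_\theta N\sqrt{w_N}P\{X\in\Gamma\}$. By (3.2), w.p.1 only finitely many of these events occur. Thus every large exceptional $n$ satisfies

$$|B_n|>w_N,\qquad |A_n|/N+|m_n|<\theta b_N.$$

If $|B_n|>N/2$, it follows that $|A_n/B_n|\le2\theta b_N$. Otherwise $2^jw_N<|B_n|\le2^{j+1}w_N\le N$ for some $j\ge0$. Then $|A_n|<\theta2^j\sqrt N$, and so $|A_n/B_n|\le\theta b_N$. Since $\theta$ is arbitrary, these bounds and (2.3) give

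$$T_n=o(b_n)\quad\text{and}\quad L_n=o(b_n)\quad\text{along the exceptional }n.\tag{3.3}$$

As $b_n$ is bounded, $I(b)<\infty$ implies $Eg_-^{5/4}(X)<\infty$. Choose $\varepsilon$ by Lemma 3.2 with $\eta=a/2$. At large nonexceptional $n$ we then have $B_n\ge an/2$, and (2.4) gives $T_n=O(r_n)$. The last assertion is the case $b_n=1$. □

For $b_n=r_n$, the condition $I(b)<\infty$ reads

$$E\,\frac{g_-^{3/2}(X)}{\{\log\log(e^e+g_-(X))\}^{1/4}}<\infty.\tag{3.4}$$

THEOREM 3.2. *Assume Condition S, (3.4), and $Eg_+^{3/2}(X)<\infty$. Then $T_n-L_n=o(r_n)$ w.p.1, and (1.2) holds.*

PROOF. Apply Lemma 3.1 with $\Gamma=\{g>\varepsilon N\}$, $w=\infty$ and $x=0$. The bounds are summable, so Lemma 3.2 gives $\limsup B_n/n\le a$.

Given $\eta<a/2$, choose $\varepsilon$ by the first part of Lemma 3.2. At large nonexceptional $n$ we have $|B_n/n-a|\le\eta$, and (2.4) gives $|T_n-L_n|\le C\eta r_n$. At exceptional $n$, use (3.3). Let $\eta\to0$ and apply the Hartman–Wintner theorem to $L_n$. □

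## 4. Lower bounds for one step

**4.0. Preliminary remarks.** We must now place $B_n$ in a window near 0 whose length may be of order only $\sqrt n$. If the window is wider than the ordinary fluctuations of $B_n$, no structure is needed on $g$. For narrower windows we use the following condition, which describes a score descending with a vertical tangent.

CONDITION R. There are $z,s_0>0$ such that $f(z)>0$ and $g$ is bounded on $[z,z+s_0]$. On $(0,s_0]$, the function $u(s)=-g(z-s)$ is positive and continuously differentiable, with $-su'(s)/u(s)\asymp1$. Its inverse $\rho$ satisfies $P\{g(X)<-t\}=O(\rho(t))$ as $t\to\infty$. □

Under R we have $|\rho'(t)|\asymp\rho(t)/t$ and $\rho(2t)\asymp\rho(t)$. Also $f\asymp1$ near $z$, by S(ii).

**4.1. Cancellation occurs infinitely often.** Let $v_N$ satisfy $c\sqrt N\le v_N\le aN/16$. We consider two cases.

*Case 1.* For some $p\in(1,2]$, $E|g(X)|^p<\infty$ and $v_N/N^{1/p}\to\infty$. Put $\Gamma_N=\{-3aN\le g<-3aN/2\}$ and $\pi_N=P\{X\in\Gamma_N\}$.

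*Case 2.* Condition R holds. Put $\pi_N=\rho(aN/4)$ and $\Gamma_N=(z-\pi_N,z)$.

In both cases $N\pi_N\to0$, because $g$ is integrable.

LEMMA 4.1. *In either case, suppose that $\sum_NN\sqrt{v_N}\,\pi_N=\infty$. Then w.p.1, for infinitely many $N$ there is an $n\in(N,4N]$ with*

$$0\le m_n\le N^{-1/2},\qquad A_n\ge\sqrt N,\qquad v_N\le B_n\le4v_N.\tag{4.1}$$

PROOF. Fix a large $N$ and drop it from the subscripts. For $N<n\le4N$, define a set $\Gamma^n$ and a number $q_n$ as follows.

- In Case 1, $\Gamma^n=\{x\in\Gamma:2v\le g(x)+an\le3v\}$ and $q_n=P\{X\in\Gamma^n\}$.
- In Case 2, $\Gamma^n=\Gamma$ and $q_n=v\pi/N$.

In Case 1 each point of $\Gamma$ belongs to $v/a+O(1)$ of the sets $\Gamma^n$. Thus $\sum_nq_n\asymp v\pi$ in both cases. Moreover, for $0\le y\le N^{-1/2}$ and any interval $J$ of length at most $4v$,

$$P\{X-y\in\Gamma^n,\ g(X-y)\in J\}\le Cq_n.\tag{4.2}$$

This follows from S(ii) in Case 1, and from the bound on $\rho'$ in Case 2.

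Let $H_n$ be the event that (4.1) holds, that $m_n$ is an observation with odd index, and that $X_i-m_n\in\Gamma^n$ for some even $i\in(N/2,N]$. Call such an $i$ a *witness*. Put $W=\sum_{N<n\le4N}1_{H_n}$ and $\mu=Nv\pi$. We shall prove

$$EW\ge c\mu,\qquad E(W\mid X_1,\dots,X_{N/2})\le C\mu,\qquad EW^2\le C(\mu\sqrt v+\mu^2).\tag{4.3}$$

*First moment.* Condition on $m_n=y\in[0,N^{-1/2}]$, a range of probability at least $c$. For $2\le i\le n$, put $B^*=\tilde B_n-g(\xi_i)$. Let $G_i$ be the event that

- no $\xi_j$ with $j\le n$, $j\ne i$, lies in $\Gamma$;
- $\tilde A_n-\psi(\xi_i)\ge2\sqrt N$;
- $|B^*-an|\le v$ in Case 1, or $|B^*-an|\le aN/4$ in Case 2.

The first requirement has probability $1-O(N\pi)\to1$. The second has probability at least $c$, by Lemma 2.1(ii) and the Berry–Esseen theorem. The third has probability tending to 1, by the von Bahr–Esseen inequality in Case 1 and by Chung's theorem in Case 2. Thus $Q_y(G_i)\ge c$. Note that $G_i$ is independent of $\xi_i$.

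In Case 1, $G_i$ and $\xi_i\in\Gamma^n$ together imply (4.1), and

$$Q_y\{\xi_2\in\Gamma^n\}+Q_y\{\xi_3\in\Gamma^n\}\ge cq_n.$$

In Case 2, it suffices that $G_i$ occur and that $u(z-\xi_i)\in[B^*-4v,B^*-v]$. This interval has length $3v$ and lies in $[aN/2,5aN]$. So the last requirement forces $\xi_i\in\Gamma$, and for even $i$ it has conditional probability at least $cq_n$.

The resulting events are disjoint for different $i$. The random permutation of Lemma 2.1(i) assigns indices of the required kinds with probability at least $c$. Hence $P(H_n)\ge cNq_n$, and $EW\ge c\mu$.

*Freezing.* Suppose that all observations but at most two are held fixed. If $m_n$ is one of the fixed observations, it has at most three possible values, since its rank among them is known to within 2. Hold everything but a witness fixed, and apply (4.2) to each possible value. This gives $P(H_n\mid X_1,\dots,X_{N/2})\le CNq_n$, and hence the second part of (4.3).

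*Second moment.* We bound $\sum_{n<n'}P(H_n\cap H_{n'})$, writing $i$ and $i'$ for witnesses at the two times.

(a) *Equal medians, either case.* Given $X_1,\dots,X_n$ in $H_n$, with $m_n=y$, Lemma 2.1(iii) bounds the expected number of such $n'$ by

$$C\sum_{d\ge1}d^{-1/2}\,Q_y\{|\tilde B_{n+d}-\tilde B_n|\le3v\}.$$

Split the sum at $d=v$ and use Lemma 2.2. The sum is at most $C\sqrt v$, so the contribution is at most $C\mu\sqrt v$.

(b) *Different medians, Case 1.* If $i\ne i'$, fix all other observations. Both medians are among these, since they have odd indices. By (4.2) the probability is at most $Cq_nq_{n'}$. The total over $n,n',i,i'$ is at most $C\mu^2$.

If $i=i'$, then $m_{n'}=X_j\ne m_n$ for some odd $j$, and $X_i-X_j\in\Gamma$. The Lebesgue measure of $\Gamma$ is at most $C/N$, and $f$ is bounded. Fix all observations but $X_i$ and $X_j$, and integrate over $X_j$ first. We find that the event

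$$\{0\le m_n\le N^{-1/2},\ X_i-m_n\in\Gamma^n,\ X_j\ne m_n,\ |X_j|\le\delta,\ X_i-X_j\in\Gamma\}$$

has probability at most $Cq_n/N$. This event is decided by time $\max(n,j)\le n'$. At that time, the requirement $X_i-X_j\in\Gamma^{n'}$ confines $n'$ to a known interval of length $v/a$. By Lemma 2.1(iii), the expected number of $n'$ in this interval with $m_{n'}=X_j$ is at most $C\sqrt v$. The total over $n,i,j$ is at most $C\mu\sqrt v$.

(c) *Different medians, Case 2.* Suppose first that $|m_n-m_{n'}|\le\pi$. Then $m_{n'}=X_j$ for an odd $j$ with $0<|X_j-m_n|\le\pi$. Fix all observations but $X_i$ and $X_j$, and integrate over $X_i$ first. The probability that $H_n$ holds with witness $i$ and that $0<|X_j-m_n|\le\pi$ is at most $Cq_n\pi$. From time $\max(n,j)$ to time $4N$, the expected number of visits of the median to $X_j$ is at most $C\sqrt N$. The total is at most

$$CN^{5/2}v\pi^2=C\mu^2\sqrt N/v\le C\mu^2.$$

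Suppose next that $|m_n-m_{n'}|>\pi$. Then $i\ne i'$. Fix the other observations, and let $(y,y')$ be one of the at most nine possible pairs of medians. If $y'>y+\pi$, then $X_{i'}-y\in(z,z+N^{-1/2})$, where $g$ is bounded. The condition on $B_n$ therefore confines $g(X_i-y)$ to an interval of length $4v$ which does not depend on $X_{i'}$. Apply (4.2) first to $X_{i'}$ and then to $X_i$, obtaining $Cq_nq_{n'}$. If $y>y'+\pi$, reverse the roles. The total is again at most $C\mu^2$.

The diagonal terms contribute $EW\le C\mu$, so (4.3) is proved.

*Conclusion.* Restrict $N=2^k$ to a residue class of $k$ modulo 3 along which the series diverges, and omit those $N$ with $\mu_N=0$. Then $N<N'$ implies $4N\le N'/2$, so that $EW_NW_{N'}\le C\mu_N\mu_{N'}$. Put

$$\omega_N=\min\Big(1,\frac{\mu_N}{\sqrt{v_N}}\Big),\qquad S_M=\sum_{N\le M}\omega_N,\qquad Y_M=\sum_{N\le M}\frac{\omega_NW_N}{\mu_N}.$$

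By hypothesis $S_M\to\infty$. By (4.3), $EY_M\ge cS_M$ and $EY_M^2\le C(S_M+S_M^2)$. The Paley–Zygmund inequality shows that $Y_M\to\infty$ with positive probability. The event in the lemma is invariant under finite permutations of the observations. By the Hewitt–Savage law, it has probability 1. □

**4.2. Necessity of the series test.**

THEOREM 4.1. *Assume Condition S. Let $b_n$ be admissible with $I(b)=\infty$. Suppose that either*

(i) *$E|g(X)|^p<\infty$ and $b_n=o(n^{1/2-1/p})$ for some $p\in(1,2]$, or*

(ii) *Condition R holds.*

*Then $\limsup T_n/b_n=\infty$ w.p.1.*

PROOF. Take $v_N=\theta w_N$ with $\theta>0$. Hypotheses (i) and (ii) give Cases 1 and 2, respectively. In Case 2, the series of Lemma 4.1 diverges by (3.2) and Condition R. In Case 1, it diverges by (3.2) and an interchange of summation, using

$$P\{g(X)<-3aN/2\}=\sum_{N'\ge N}\pi_{N'},\qquad\sum_{N\le N'}N\sqrt{w_N}\le2N'\sqrt{w_{N'}}.$$

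Finally, (4.1) implies $T_n\ge\sqrt N/(4v_N)\ge b_n/(4\theta)$. Let $\theta\to0$. □

COROLLARY. *Assume Condition S.*

(i) *Under Condition R, $T_n\to0$ w.p.1 if and only if $Eg_-^{5/4}(X)<\infty$. Otherwise $\limsup T_n=\infty$ w.p.1.*

(ii) *If $E|g(X)|^p<\infty$ for some $p>1$, then $T_n=O(r_n)$ w.p.1 if and only if (3.4) holds. If also $Eg_+^{3/2}(X)<\infty$, then (1.2) is equivalent to (3.4).*

REMARKS. (i) Theorem 3.2 cannot be obtained from a strong law for $B_n$. Suppose that $g$ is bounded above and that

$$P\{g(X)<-t\}\asymp t^{-3/2}/(\log t\,\log\log t).$$

Then (3.4) holds, and so does the LIL. Yet Lemma 4.1, with $v_N=\theta N$, gives $\liminf|B_n|/n=0$ w.p.1.

(ii) Local smoothness of $\psi$ does not prevent failure. Let $F$ be logistic and put $h_j=e^{j^2}$. From a smooth even nonnegative bump, subtract a small multiple of a sum of smooth symmetric bumps at $\pm j$, $j\ge1$, with heights $h_j$ and widths $h_j^{-7/5}$. Take this as $g$, and let $\psi$ be its odd primitive. Then $\psi$ is $C^\infty$, Condition S holds, and $E|g(X)|^{4/3}<\infty$, but (3.4) fails. Hence $T_n\to0$ and $\limsup T_n/r_n=\infty$ w.p.1. Continuity of $\psi'$ alone is therefore insufficient in Theorem 4.8 of Boos and Serfling. □

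## 5. A family of redescending scores, and the second step

**5.1. One step.** Let $F$ be standard normal, and let

$$\psi(x)=x(1-x^2)_+^\alpha,\qquad0<\alpha<1,\qquad p=\frac1{1-\alpha}.\tag{5.1}$$

Here $g(x)=(1-x^2)^{\alpha-1}\{1-(1+2\alpha)x^2\}$ for $|x|<1$, and $g=0$ elsewhere. Thus $g$ is bounded above, and $a=EX\psi(X)>0$. With $u(s)=-g(1-s)$, we have, for small $s$ and large $t$,

$$u(s)\asymp s^{\alpha-1},\qquad-u'(s)\asymp s^{\alpha-2},\qquad P\{g(X)<-t\}\asymp t^{-p}.$$

Conditions S and R hold. By the Corollary, $T_n$ is strongly consistent exactly when $\alpha>1/5$, and it obeys (1.2) exactly when $\alpha>1/3$. Since $E\psi(X-t)$ has the sign of $-t$, Theorem 4.5 of Boos and Serfling gives the LIL for their exact root for every $\alpha$.

**5.2. Uniform estimates.** Fix $\beta\le\alpha$ with $0<\beta<\frac12$, and fix a small $\varepsilon\in(0,p-1)$. Put $\ell=\ell_n=n^{-p+\varepsilon}$ and $\tau_n=n^{-1/2}\log n$. Note that $\ell^{\alpha-2}=n^{1+p-\varepsilon(2-\alpha)}$. Call the points $X_j\pm1$, $j\le n$, *poles*. Let $\sum'$ denote summation over those $j\le n$ whose poles are both at distance at least $\ell$ from $t$.

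LEMMA 5.1. *There are events $\Omega_n$, determined by $X_1,\dots,X_n$ and occurring for all large $n$ w.p.1, on which the following hold uniformly in $|t|\le2\tau_n$, with nonrandom error bounds.*

(i) *No subinterval of $[-2,2]$ of length $1/n$ contains more than $\log n$ observations.*

(ii) $A_n(t)=A_n(0)-ant+o(n^{1/2-\beta})$.

(iii) $\sum'g(X_j-t)=an+o(n)$ *and* $\sum'|g'(X_j-t)|\le C\ell^{\alpha-2}\log n$.

PROOF. A binomial tail bound shows that (i) fails with probability at most $Cn(C/\log n)^{\log n}$, which is summable.

For (ii), direct integration gives $E\{\psi(X-t)-\psi(X)\}^2\le C|t|^{1+2\beta}$. By Bernstein's inequality, $A_n(t)-A_n(0)$ is within $n^{1/4-\beta/2}\log^2n$ of its mean, except with probability $2e^{-c\log^2n}$. Since $\psi$ is Hölder of order $\alpha$, it suffices to apply this on a grid of mesh $n^{-1/\alpha}$. The mean is given by (2.2).

For (iii), include $D_n\le\tau_n$ in $\Omega_n$. The part of $g$ at distance at least $n^{-1/4}$ from $\pm1$ has variation $O(n^{1/4})$. By (2.1), it contributes $an+o(n)$. By (i), the remaining terms of $\sum'g$ total at most

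$$C\log n\Big\{\ell^{\alpha-1}+\sum_{1\le k\le n^{3/4}}(k/n)^{\alpha-1}\Big\}=o(n)$$

in absolute value. In the same way,

$$\sum{}'|g'(X_j-t)|\le C\log n\Big\{\ell^{\alpha-2}+\sum_{k\ge1}(k/n)^{\alpha-2}\Big\}\le C\ell^{\alpha-2}\log n.\ \square$$

Suppose that $\Omega_n$ holds, $B_n\neq0$, and $|m_n|,|T_n|\le\tau_n$. Then (ii) and the identity $A_n=(T_n-m_n)B_n$ give

$$A_n(t)=(T_n-m_n)(B_n-an)+o(n^{1/2-\beta})\quad\text{for }t=T_n+O(1/n).\tag{5.2}$$

**5.3. Failure of the second step.**

THEOREM 5.1. *Let $F$ be standard normal, and let $\psi$ be given by (5.1) with $\alpha<\frac12$. If $b_n$ is admissible and $\sum n^{1/2-\alpha-p}/b_n=\infty$, then*

$$\limsup|T_n^{(2)}|/b_n=\infty\quad\text{w.p.1}.$$

*In particular, this holds with $b_n=1$ for $\alpha\le(5-\sqrt{17})/4$, and with $b_n=r_n$ for $\alpha\le(3-\sqrt5)/2$. The absolute value may be omitted.*

PROOF. Take $\beta=\alpha$, fix $\theta>0$, and put $v_n=\theta n^{1/2-\alpha}/b_n$. Then $v_n\to\infty$ and $v_n=o(n)$. Let $n$ be large and odd, and write $y=m_n$. Consider the event

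$$0\le y\le n^{-1/2},\qquad\sqrt n\le A_n\le2\sqrt n,\qquad c_0n^{1-\alpha}\le|B_n-an|\le an/2.\tag{5.3}$$

The first two requirements have probability at least $c$, by Lemma 2.1 and the Berry–Esseen theorem. For $i\geq2$ and large $L$, $g(\xi_i)$ equals 0 with probability at least $c$, and is below $-L$ with probability at least $cL^{-p}$. The Kolmogorov–Rogozin inequality therefore bounds $Q_y\{|\tilde B_n-an|\le c_0n^{1-\alpha}\}$ by $Cc_0^{p/2}$. Since $B_n/n\to a$ in probability, (5.3) has probability at least $c$ for a small fixed $c_0$.

If $X_{n+1}=x\in[0.1,0.2]$, then $m_{n+1}=y$, because $n$ is odd. Thus

$$T_{n+1}=t(x)=y+\frac{A_n+\psi(x-y)}{B_n+g(x-y)}.$$

On (5.3) we have $t'(x)\asymp1/n$. So $t(x)$ ranges over an interval $J$ of length $\asymp1/n$, on which $t=T_n+O(1/n)$ and $0<t-y\asymp n^{-1/2}$.

Condition on $y$ and on the values $\min(X_j,y+1)$, $j\le n$. These determine $A_n$, $B_n$, $J$, and the poles $X_j+1$ lying in $J$. Outside an event of probability $o(1)$, there are at most $C\log n$ such poles, and at least $cn$ observations exceed $y+1$. The latter observations are conditionally independent, with the normal law restricted to $(y+1,\infty)$.

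Since $\ell\log n=o(1/n)$, the following has conditional probability at least $c$: exactly one pole of the form $X_i-1$ lies in $J$, it lies in the middle third of $J$, and it is at distance at least $2\ell$ from every other pole. Let $K_n$ be the intersection of this event with (5.3) and $\Omega_n$. Then $P(K_n)\ge c$.

On $K_n$, write $t=X_i-1+s$ with $0<s<\ell$. By Lemma 5.1(iii),

$$B_n(t)=\hat B(t)-u(s),\qquad\hat B(t)=an+o(n),\qquad\hat B'(t)=o(n^{1+p}).$$

As $u(s)$ decreases from $2an$ to $an/2$, we have $s\asymp n^{-p}$. Over this range $B_n(t)$ passes from a negative value to a value above $an/4$, with derivative $O(n^{1+p})$. Hence $2v_n\le B_n(t)\le3v_n$ on a subset of $J$ of measure at least $cv_nn^{-1-p}$. The same is true for $-3v_n\le B_n(t)\le-2v_n$, since the initial value is $-an+o(n)$.

By (5.2) and (5.3), $A_n(t)$ has the sign of $B_n-an$ throughout $J$, and $|A_n(t)|\ge2c_1n^{1/2-\alpha}$ there, with $c_1$ independent of $\theta$. Choose the subset on which $B_n(t)$ has this same sign. The new observation changes $A_n(t)$ and $B_n(t)$ by $O(1)$, and $t(X_{n+1})$ has density at least $cn$ on $J$. Since $t>0$ on $J$, we obtain

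$$P\{T^{(2)}_{n+1}\ge c_1b_n/(4\theta)\mid X_1,\dots,X_n\}\ge c\,v_nn^{-p}\,1_{K_n}.$$

By hypothesis, $\sum v_nn^{-p}$ diverges over odd $n$. Then $\sum v_nn^{-p}1_{K_n}$ diverges with positive probability. Otherwise it would be bounded on an event of probability as near 1 as we please, and integrating over that event would contradict $P(K_n)\ge c$. Lévy's conditional Borel–Cantelli lemma and the Hewitt–Savage law now give $\limsup T_n^{(2)}/b_n\ge c_1/(4\theta)$ w.p.1. Let $\theta\to0$.

For $b_n=1$, the series diverges when $(\frac32-\alpha)(1-\alpha)\ge1$. For $b_n=r_n$, it diverges when $(2-\alpha)(1-\alpha)\ge1$. These are the stated ranges. □

**5.4. The exact LIL threshold for two steps.**

THEOREM 5.2. *Let $F$ be standard normal, and let $\psi$ be given by (5.1). Then $\limsup T_n^{(2)}/r_n=\sigma$ w.p.1 if and only if $\alpha>(3-\sqrt5)/2$, that is, if and only if $p$ exceeds the golden ratio.*

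PROOF. Necessity is contained in Theorem 5.1. For sufficiency, Theorem 3.2 reduces the problem to showing that $T_n^{(2)}-T_n=o(r_n)$ w.p.1.

Choose $\beta$ so that $\beta+p>2$, choose $\kappa\in(\frac32,p)$, and take $\varepsilon<\min\{\beta,\ p-\kappa,\ (\beta+p-2)/4\}$. We add three requirements to $\Omega_n$.

(a) $|m_n|,|T_n|\le\tau_n$.

(b) No $|X_j-m_n|$, $j\le n$, lies in $(1-n^{-\kappa},1)$.

(c) The poles in $[-2\tau_n,2\tau_n]$ are at least $4\ell$ apart.

Each holds for all large $n$ w.p.1. For (a), use Theorem 3.2. For (b), Lemma 3.1 with $w=\infty$ bounds the probability of a failure in $(N,2N]$ by $CN^{3/2-\kappa}$. For (c), a union bound over pairs of observations bounds it by $CN^2\tau_N\ell_N$. By (b) and Lemma 5.1(iii), $B_n=an+o(n)$ on $\Omega_n$.

If no $|X_i-T_n|$ lies in $(1-\ell,1)$, then $B_n(T_n)=an+o(n)$ as well. In that case (5.2) gives $T_n^{(2)}-T_n=o(r_n)$.

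It remains to treat the case $X_i-T_n=1-s$ with $0<s<\ell$; the endpoint $-1$ is handled in the same way. Put $e=1-(X_i-m_n)$. By (b), either $e\le0$, so that $X_i$ contributes nothing to $A_n$ or $B_n$, or else

$$e\ge n^{-\kappa}\quad\text{and}\quad|T_n-m_n|=e-s\le e.\tag{5.4}$$

In both situations $|T_n-m_n|\,|g(X_i-m_n)|\le C$. Put $B^*=B_n-g(X_i-m_n)$. Then (5.2) gives

$$|A_n(T_n)|\le n^{-1/2}v,\qquad\text{where }v=2|B^*-an|\log n+n^{1-\beta}.$$

The second step thus has length at most $n^{-1/2}$ unless $|B_n(T_n)|\le v$. We bound the probability of this last event on $\Omega_n$.

Fix the observations other than $X_i=x$. Since $x$ lies to the right of the median, $y=m_n$, $B^*$ and $v$ are then fixed. We may assume that $|y|\le\tau_n$ and $B^*=an+o(n)$, as otherwise no $x$ gives $\Omega_n$. Write $T_n=t(x)$ and $s(x)=1+t(x)-x$. By (b), only two ranges of $x$ matter:

$$x\ge y+1\qquad\text{and}\qquad y+\tfrac12\le x\le y+1-n^{-\kappa}.$$

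On the first range $t$ is constant. On the second, (5.4) holds wherever $0\le s(x)\le\ell$, and there

$$|t'(x)|=\left|\frac{g(x-y)-(t(x)-y)g'(x-y)}{B^*+g(x-y)}\right|\le\frac{Ce^{\alpha-1}}n\le Cn^{\kappa/p-1}.$$

Hence $s'(x)=-1+o(1)$ wherever $0\le s(x)\le\ell$. In each range, therefore, the set $\{0<s(x)<\ell\}$ is a single interval of length at most $2\ell$, over which $t$ varies by $o(\ell)$.

Suppose that some $x$ in this interval gives $\Omega_n$. By (c), all the fixed poles stay at distance at least $2\ell$ from $t(x)$ throughout the interval. Write $B_n(T_n)=\hat B(t(x))-u(s(x))$, where $\hat B$ is the sum over the fixed observations. By Lemma 5.1(iii), the first term has derivative in $x$ of order

$$O(\ell^{\alpha-2}n^{\kappa/p-1}\log n)=o(\ell^{\alpha-2}).$$

The second term has a derivative of constant sign and of size at least $c\ell^{\alpha-2}$. So the set of $x$ in the interval with $|B_n(T_n)|\le v$ has probability at most $Cv\,n^{-1-p+2\varepsilon}$.

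Finally, $y$ is a central order statistic of the fixed observations. Given $y$, the remaining fixed observations form two independent samples of sizes $n/2+O(1)$, as in Lemma 2.1. Apply Lemma 2.1(ii) and the von Bahr–Esseen inequality with exponent $1/(1-\beta+\varepsilon)$, which lies in $(1,\min(p,2))$. This gives

$$E[v\,;\,|y|\le\tau_n]\le Cn^{1-\beta+2\varepsilon}.$$

Summing over $i$ and the two endpoints, we obtain the bound $Cn^{1-\beta-p+4\varepsilon}$. This is summable in $n$, and the Borel–Cantelli lemma completes the proof. □

**5.5. Comparisons with other results.** The closest earlier result is Theorem 4.8 of Boos and Serfling (1977). It needs no density for $F$, permits unbounded $\psi$, and allows any starting value whose error is $O(D_n)$ w.p.1. Our results are confined to the median and to Condition S. In that setting, their continuity and variation requirements on $\psi'$ are replaced by moment conditions, whose sharpness is stated in the Corollary. The expansion (2.3) is theirs; see also Boos and Serfling (1980).

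Almost sure expansions and the LIL for fully iterated M-estimators are given by Carroll (1978) and He and Wang (1995). For Newton steps, Bickel (1975) proves asymptotic normality in the linear model. Janssen, Jurečková and Veraverbeke (1985) obtain, under smoothness conditions, errors $O_p(n^{-1})$ and $O_p(n^{-3/2})$ for one-step and two-step versions relative to the exact root. Jurečková and Sen (1990) and Welsh and Ronchetti (2002) study the higher order effect of the starting value, and Jurečková (2012) studies finite-sample tail behavior. These results on Newton steps concern distributions. Section 5 shows that, along a sample sequence, the second step can be worse than the first.

Lafaye de Micheaux and Ouimet (2018) prove an $L^1$ law of large numbers for singular functions of residuals, with the median as an example. Convergence of that kind is what Theorem 2.1 uses, but it does not detect the cancellations of Section 4. That the Newton denominator of a redescending score may come near zero is a familiar practical warning (see Hampel et al. (1986)). We know of no earlier determination of when this occurs infinitely often.

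The first entrance argument of Lemma 3.1 and the second moment argument of Lemma 4.1 follow standard patterns for hitting probabilities; for the latter, compare Kochen and Stone (1964).
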